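# On Limits of Strong Approximate Stationary Points of the KDB Regularization: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Dussault, Haddou, Kadrani and Migot introduced strong epsilon-stationary points for a regularization of the mathematical program with complementarity constraints (MPCC). They proved that a limit of such points is M-stationary, provided that it satisfies MPCC-MFCQ and the tolerance vanishes faster than the relaxation of the bounds. We give a short proof of this theorem from the definitions. Each complementarity pair of an iterate lies in one of three regions, and these regions yield the three branches of M-stationarity in a single passage to the limit. No preliminary result on bounded multipliers or weak stationarity is needed. We also shorten the proof that, with slack variables, such points exist near any M-stationary point, after clarifying the published statement of that result.

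**Keywords** MPCC · regularization methods · M-stationarity · approximate stationarity · Fritz John conditions

**Mathematics Subject Classification** 90C30 · 90C33 · 49M37 · 65K05

## 1 Introduction

Complementarity constraints arise when an optimization model contains an equilibrium or a lower-level problem. They violate the usual constraint qualifications, so a minimizer of an MPCC need not be a KKT point [1]. Under mild tailored assumptions it is still M-stationary [2], which makes M-stationarity a natural target for algorithms.

The regularization of Kadrani, Dussault and Benchakroun (KDB) [3] reaches this target under MPCC-MFCQ when its subproblems are solved exactly [4]. Kanzow and Schwartz [5] showed that inexact solutions may lead to limits that are only weakly stationary. Dussault, Haddou, Kadrani and Migot [6] recovered M-stationarity by keeping feasibility and complementary slackness exact for the product constraints; see also the earlier report [7]. They call the resulting points strong epsilon-stationary.

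The proof of their main convergence result [6, Theorem 4.1] has three stages. The multipliers are bounded, their limit certifies weak stationarity, and this limit has the right signs at the biactive indices. The first two stages are imported from the proof of [5, Theorem 9].

We replace all three stages by one case distinction. Indices are sorted by the position of the *iterate* relative to the corner of the regularized set, without reference to the index sets or multiplier signs of the limit. There are two cases up to symmetry. They give the complementarity of the limit, the support conditions and the sign conditions at once. The constraint qualification enters only at the end, to show that one scalar is positive. We know of no earlier proof of the theorem along these lines.

The simplification lies in this arrangement, and its ingredients are known:

- The combined multipliers (6) and the estimate in Case 1 below appear in [6], which builds on [5].
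- The description of M-stationarity by three closed branches is standard. It is written out by Harder, Mehlitz and Wachsmuth [8, Section 3.2].
- Normalizing multipliers is the classical Fritz John device; see [2,9] for the MPCC.
- Stability of the M-conditions under limits also underlies the sequential optimality conditions of [10–12].

In related recent work, Lämmel and Shikhman [13] analyze a different, disjunctive regularization under MPCC-LICQ. None of these results is used in our proofs.

Sections 2 and 3 fix the notation and describe the regularization. Section 4 proves the convergence theorem. Section 5 treats slack variables and existence, and explains where our existence statement differs from the printed one. Section 6 concludes.

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the maximum norm, and inequalities between a vector and a scalar hold componentwise. The problem under study is

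$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad 0\le G(x)\perp H(x)\ge0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^p$ and $G,H:\mathbb R^n\to\mathbb R^q$ are continuously differentiable. For $\sigma\ge0$ and $\lambda=(\lambda^g,\lambda^h,\lambda^G,\lambda^H)$, put

$$\mathcal L(x,\sigma,\lambda):=\sigma f(x)+g(x)^T\lambda^g+h(x)^T\lambda^h-G(x)^T\lambda^G-H(x)^T\lambda^H .$$

**Definition 2.1** A feasible point $x^*$ of (1) is *M-stationary* if, for $\sigma=1$ and some $\lambda$,

$$\nabla_x\mathcal L(x^*,\sigma,\lambda)=0,\qquad \lambda^g\ge0,\qquad \lambda^g_jg_j(x^*)=0\ \text{ for all } j, \tag{2}$$

and each $i\in\{1,\dots,q\}$ satisfies at least one of

$$\begin{array}{ll}
\text{(M1)} & G_i(x^*)=0,\quad \lambda_i^H=0,\\
\text{(M2)} & H_i(x^*)=0,\quad \lambda_i^G=0,\\
\text{(M3)} & G_i(x^*)=H_i(x^*)=0,\quad \lambda_i^G\ge0,\quad \lambda_i^H\ge0.
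\end{array} \tag{3}$$

This is the usual notion [6, Definition 2.2]. If $H_i(x^*)>0$, then (3) says that $\lambda_i^H=0$. If $G_i(x^*)>0$, it says that $\lambda_i^G=0$. If both functions vanish, it says that the two multipliers have product zero or are both positive.

**Definition 2.2** A feasible point $x^*$ satisfies *MPCC-MFCQ* if $\lambda=0$ is the only solution of (2) with $\sigma=0$ such that $\lambda_i^GG_i(x^*)=\lambda_i^HH_i(x^*)=0$ for all $i$.

## 3 The KDB Regularization Method

For $t,\bar t>0$, set $\Phi_i(u,v;t):=(u_i-t)(v_i-t)$. In the two-parameter form of [6], the KDB subproblem is

$$\begin{aligned}\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad & g(x)\le0,\quad h(x)=0,\\ & G(x)\ge-\bar t,\quad H(x)\ge-\bar t,\quad \Phi(G(x),H(x);t)\le0.\end{aligned} \tag{4}$$

Its Lagrangian is

$$\begin{aligned}\mathcal L_R(x,\nu):={}&f(x)+g(x)^T\nu^g+h(x)^T\nu^h-(G(x)+\bar t\mathbf 1)^T\nu^G\\&-(H(x)+\bar t\mathbf 1)^T\nu^H+\Phi(G(x),H(x);t)^T\nu^\Phi .\end{aligned}$$

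## 4 Convergence of Strong Epsilon-Stationary Sequences

**Definition 4.1** ([6, Definition 4.1]) For $\epsilon\ge0$, a point $x$ is *strong $\epsilon$-stationary* for (4) if some $\nu$ with $\nu^g,\nu^G,\nu^H,\nu^\Phi\ge0$ satisfies, for all $i$ and $j$,

$$\begin{array}{ll}
\|\nabla_x\mathcal L_R(x,\nu)\|\le\epsilon, & \|h(x)\|\le\bar t+3\epsilon,\\
g_j(x)\le\epsilon, & |\nu_j^gg_j(x)|\le\epsilon,\\
G_i(x)+\bar t\ge-\epsilon, & |\nu_i^G(G_i(x)+\bar t)|\le\epsilon,\\
H_i(x)+\bar t\ge-\epsilon, & |\nu_i^H(H_i(x)+\bar t)|\le\epsilon,\\
\Phi_i(G(x),H(x);t)\le0,\quad & \nu_i^\Phi\,\Phi_i(G(x),H(x);t)=0.
\end{array} \tag{5}$$

The next theorem contains [6, Theorem 4.1], which assumes $\epsilon_k=o(\bar t_k)$.

**Theorem 4.1** *Let $t_k,\bar t_k>0$ tend to zero and let $0\le\epsilon_k=o(t_k+\bar t_k)$. Let $x^k$ be strong $\epsilon_k$-stationary for (4) with parameters $t_k,\bar t_k$, and suppose that $x^k\to x^*$. Then $x^*$ is feasible for (1), and (2)–(3) hold for some $(\sigma,\lambda)\ne0$ with $\sigma\ge0$. If MPCC-MFCQ holds at $x^*$, then $x^*$ is M-stationary.*

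*Proof* Let $\nu^k$ be a multiplier for $x^k$ in (5). Define $\lambda^k:=(\nu^{g,k},\nu^{h,k},\lambda^{G,k},\lambda^{H,k})$ by

$$\begin{aligned}\lambda_i^{G,k}&:=\nu_i^{G,k}+\nu_i^{\Phi,k}\,(t_k-H_i(x^k)),\\ \lambda_i^{H,k}&:=\nu_i^{H,k}+\nu_i^{\Phi,k}\,(t_k-G_i(x^k)).\end{aligned} \tag{6}$$

By the product rule, $\nabla_x\mathcal L(x^k,1,\lambda^k)=\nabla_x\mathcal L_R(x^k,\nu^k)$. With $\sigma_k:=1/(1+\|\lambda^k\|)\le1$, we therefore have

$$\|\nabla_x\mathcal L(x^k,\sigma_k,\sigma_k\lambda^k)\|\le\epsilon_k,\qquad \sigma_k\lambda^{g,k}\ge0,\qquad|\sigma_k\lambda_j^{g,k}g_j(x^k)|\le\epsilon_k .$$

Pass to a subsequence on which $(\sigma_k,\sigma_k\lambda^k)\to(\sigma,\lambda)$. Then $\sigma+\|\lambda\|=1$ and (2) holds. Moreover, (5) gives $g(x^*)\le0$, $h(x^*)=0$, $G(x^*)\ge0$ and $H(x^*)\ge0$.

Fix $i$. One of the following cases occurs for infinitely many $k$, and we take the limit along those $k$.

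1. *$H_i(x^k)>t_k$.* Dividing the last line of (5) by $H_i(x^k)-t_k$ gives $G_i(x^k)\le t_k$ and $\nu_i^{\Phi,k}(t_k-G_i(x^k))=0$. By (6) and the fourth line of (5),
$$0\le\lambda_i^{H,k}=\nu_i^{H,k}\le\frac{\epsilon_k}{t_k+\bar t_k}\to0 .$$
The limit satisfies (M1).
2. *$G_i(x^k)>t_k$.* By symmetry, the limit satisfies (M2).
3. *$G_i(x^k)\le t_k$ and $H_i(x^k)\le t_k$.* Every term in (6) is nonnegative, so the limit satisfies (M3).

Thus (3) holds. Each of its branches implies $G_i(x^*)H_i(x^*)=0$, so $x^*$ is feasible. Each also implies $\lambda_i^GG_i(x^*)=\lambda_i^HH_i(x^*)=0$. Since $(\sigma,\lambda)\neq0$, MPCC-MFCQ excludes $\sigma=0$, and $\lambda/\sigma$ then satisfies Definition 2.1. □

The condition on $\epsilon_k$ cannot be relaxed to a fixed multiple of $t_k+\bar t_k$, however small.

**Example 4.1** For $\theta>0$, minimize $-x_1+\theta x_2$ subject to $0\le x_1\perp x_2\ge0$. The point $(t,2t+\bar t)$ satisfies (5) with

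$$\epsilon=2\theta(t+\bar t),\qquad(\nu^G,\nu^H,\nu^\Phi)=\Big(0,\ \theta,\ \frac1{t+\bar t}\Big).$$

As $t,\bar t\to0$ it tends to the origin, where MPCC-MFCQ holds. There (2) with $\sigma=1$ forces $(\lambda^G,\lambda^H)=(-1,\theta)$, which violates (3).

## 5 Existence of Strong Epsilon-Stationary Points with Slack Variables

### 5.1 The Regularization with Slack Variables

Problem (4) may have no strong $\epsilon$-stationary point [6, Example 5.2]. The remedy proposed in [6] is to introduce $s=(s_G,s_H)\in\mathbb R^{2q}$ and solve

$$\begin{aligned}\min_{x,s} f(x)\quad\text{s.t.}\quad & g(x)\le0,\quad h(x)=0,\quad s_G-G(x)=0,\quad s_H-H(x)=0,\\ & s\ge-\bar t,\quad \Phi(s;t)\le0.\end{aligned} \tag{7}$$

This is (4) for the MPCC in $(x,s)$ with complementarity constraint $0\le s_G\perp s_H\ge0$, so Definition 4.1 applies. For the slack equations it requires

$$\|s-(G(x),H(x))\|\le\bar t+3\epsilon. \tag{8}$$

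We write $s^*:=(G(x^*),H(x^*))$.

**Corollary 5.1** *Theorem 4.1 remains true if $(x^k,s^k)$ is instead strong $\epsilon_k$-stationary for (7) and $x^k\to x^*$.*

*Proof* By (8), $s^k\to s^*$. Apply the first assertion of Theorem 4.1 to the MPCC in $(x,s)$. It shows that $x^*$ is feasible and gives a nonzero multiplier $(\sigma,\lambda,\mu)$, where $\mu$ belongs to the slack equations. Stationarity in $s$ reads $\mu=(\lambda^G,\lambda^H)$. Hence $(\sigma,\lambda)$ is nonzero and satisfies (2)–(3) for (1). As before, MPCC-MFCQ excludes $\sigma=0$. □

### 5.2 Existence

As in [6, Section 5.3], we keep the multiplier of the M-stationary point and place the slacks so that it can be reproduced. Two changes shorten the argument. Symmetry reduces the seven index sets used there to two cases. We also compute the remaining multipliers at $s$ itself, so that the gradient in $s$ vanishes exactly and needs no perturbation estimate.

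Let $x^*$ be M-stationary with multiplier $\lambda$. Exchanging $G_i$ and $H_i$, together with their slacks and multipliers, preserves the problems and turns (M2) into (M1). We may thus assume (M1) or (M3) for every $i$, so that

$$G_i(x^*)=0,\qquad\lambda_i^H\ge0,\qquad \lambda_i^H>0\ \Longrightarrow\ \big(H_i(x^*)=0\text{ and }\lambda_i^G\ge0\big). \tag{9}$$

Fix $\epsilon>0$. By continuity there is $\delta>0$ such that $\|x-x^*\|\le\delta$ implies, for all $j$,

$$\begin{gathered}\|\nabla_x\mathcal L(x,1,\lambda)\|\le\epsilon,\qquad g_j(x)\le\epsilon,\qquad|\lambda_j^gg_j(x)|\le\epsilon,\\ \|h(x)\|\le\epsilon,\qquad\|(G(x),H(x))-s^*\|\le\epsilon/2.\end{gathered} \tag{10}$$

**Lemma 5.1** *In this setting, let $t,\bar t>0$ and $\|x-x^*\|\le\delta$. Suppose that each pair $(a,b)=(s_{G,i},s_{H,i})$ satisfies one of*

$$\begin{array}{ll}
\text{(P)} & \lambda_i^G\le0=\lambda_i^H,\quad a=t<b;\\
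\text{(Q)} & \lambda_i^G\ge0,\quad-\bar t-\epsilon\le a<t\le b,\quad\lambda_i^G|a+\bar t|\le\epsilon,\quad\lambda_i^H(b-t)=0.
\end{array}$$

*Then $(x,s)$ meets every condition of strong $\epsilon$-stationarity for (7), except possibly (8).*

*Proof* Use $\lambda^g,\lambda^h,\lambda^G,\lambda^H$ as multipliers for the first line of (7). The conditions on $g$, $h$ and the gradient in $x$ then follow from (10). For the second line, take $\nu^H:=0$ and the nonnegative values

$$(\nu_i^G,\nu_i^\Phi):=\Big(0,\frac{-\lambda_i^G}{b-t}\Big)\ \text{ in case (P)},\qquad(\nu_i^G,\nu_i^\Phi):=\Big(\lambda_i^G,\frac{\lambda_i^H}{t-a}\Big)\ \text{ in case (Q)}.$$

We have $a-t=0$ in case (P) and $\nu_i^\Phi(b-t)=0$ in case (Q). Hence $\nu_i^\Phi\Phi_i(s;t)=0$, and the derivatives of the Lagrangian in $a$ and $b$, namely

$$\lambda_i^G-\nu_i^G+\nu_i^\Phi(b-t)\qquad\text{and}\qquad\lambda_i^H+\nu_i^\Phi(a-t),$$

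both vanish. The remaining conditions are $\Phi_i(s;t)\le0$, $a,b\ge-\bar t-\epsilon$ and $|\nu_i^G(a+\bar t)|\le\epsilon$. They are immediate from (P) and (Q). □

**Theorem 5.1** *Let $x^*$ be an M-stationary point of (1) and let $\epsilon>0$. There exist $\delta,\delta'>0$ with the following property. For all $\bar t\ge\epsilon$ and $0<t\le\bar t+\epsilon$, there is $\hat s$ with $\|\hat s-s^*\|\le\bar t+2\epsilon$ such that every $(x,s)$ satisfying*

$$\|x-x^*\|\le\delta,\qquad\|s-\hat s\|\le\delta',\qquad\Phi_i(s;t)=0\ \text{ whenever }\ \Phi_i(\hat s;t)=0$$

*is strong $\epsilon$-stationary for (7).*

*Proof* Take $\lambda$ and $\delta$ as in (9)–(10), and set $\delta':=\epsilon/(2+\|\lambda\|)$. Define

$$\hat s_{G,i}:=\begin{cases}t,&\lambda_i^G<0,\\-\bar t,&\lambda_i^G\ge0,\end{cases}\qquad\hat s_{H,i}:=\begin{cases}t,&\lambda_i^H>0,\\H_i(x^*)+t+\epsilon,&\lambda_i^H=0.\end{cases}$$

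By (9), $\|\hat s-s^*\|\le\bar t+2\epsilon$. Together with (10) and $\delta'\le\epsilon/2$, this gives (8).

A coordinate of $\hat s$ that differs from $t$ does so by at least $\epsilon$, so the same coordinate of $s$ lies strictly on the same side of $t$. By (9), at most one coordinate in each pair of $\hat s$ equals $t$. If one does, then $\Phi_i(s;t)=0$ forces that coordinate of $s$ to equal $t$ too.

It follows that (P) holds when $\lambda_i^G<0$. When $\lambda_i^G\ge0$ we also have $|s_{G,i}+\bar t|\le\delta'$, so (Q) holds. Lemma 5.1 completes the proof. □

**Theorem 5.2** *For every M-stationary point $x^*$ of (1), there are $t_k,\bar t_k\downarrow0$, $\epsilon_k=o(\bar t_k)$ and strong $\epsilon_k$-stationary points of (7) converging to $(x^*,s^*)$.*

*Proof* Apply Theorem 5.1 with $t_k=\bar t_k=1/k$ and $\epsilon_k=1/k^2$, and take the points $(x^*,\hat s^k)$. □

### 5.3 Comparison with the Published Statements

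Theorems 5.1 and 5.2 correspond to the results with the same numbers in [6]. They need neither Lipschitz gradients, nor a small $\epsilon$, nor a constraint qualification. Theorem 5.1 is not a verbatim restatement, and differs in three respects.

*Active constraints.* The printed statement imposes $\Phi_i(s;t)=0$ for the indices active at $x^*$. There are none when $t>0$ is small. We use the indices active at $\hat s$, as the proof in [6] does. This reading is necessary, because every ball around a zero of $\Phi_i$ contains points where $\Phi_i>0$.

*Parameters.* The range in [6] is $c\epsilon<\bar t<\bar t^*$ and $0<t<\min(t^*,\bar t+c\epsilon)$ for some constants $c,\bar t^*,t^*$. Theorem 5.1 covers it with $c=1$ and arbitrary $\bar t^*,t^*$. In addition, [6, Lemma 5.2] places $\hat s$ within distance $\epsilon$ of $s^*$. To obtain this, apply Theorem 5.1 with $c\epsilon$ in place of $\epsilon$, where $c=1/(5\sqrt{2q})$, and take $\bar t^*=2c\epsilon$. Then $\|\hat s-s^*\|_2<\epsilon$, and strong $c\epsilon$-stationarity implies strong $\epsilon$-stationarity.

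*The center.* Our $\hat s$ differs from the one in [6, equation (12)]. The latter involves a constant $c$ built from reciprocals of the multipliers. The estimate proved for it is (8) with $(2+c)\epsilon$ in place of $3\epsilon$, whereas our center satisfies (8) as written.

Lemma 5.1 recovers that version as well. Up to exchanges, the pairs of the center in [6] are as follows.

| Index | Pair | Case |
|---|---|---|
| $H_i(x^*)>0,\ \lambda_i^G<0$ | $(t,\ H_i(x))$ | (P) |
| $H_i(x^*)>0,\ \lambda_i^G\ge0$ | $(-\bar t,\ H_i(x))$ | (Q) |
| $H_i(x^*)=0,\ \lambda_i^G\le0=\lambda_i^H$ | $(t,\ \bar t+c\epsilon)$ | (P) |
| $H_i(x^*)=0,\ \lambda_i^G>0,\ \lambda_i^H\ge0$ | $(\epsilon/(2\lambda_i^G)-\bar t,\ t)$ | (Q) |

The last row includes the possibility $\lambda_i^H=0$, which is not listed in [6]. In that row $\bar t>c\epsilon\ge\epsilon/\lambda_i^G$, so $a<-c\epsilon/2$ and $\lambda_i^G|a+\bar t|=\epsilon/2$.

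For small $\delta$ and $t^*$, every entry other than $t$ is bounded away from $t$, uniformly in $x$, $t$ and $\bar t$. As in the proof of Theorem 5.1, conditions (P) and (Q) then persist on the active constraints within a sufficiently small radius $\delta'\le\epsilon/2$. Finally, every entry other than $H_i(x)$ has modulus at most $\bar t+c\epsilon$ and corresponds to a zero coordinate of $s^*$. By (10), the left side of (8) is thus at most $\bar t+(1+c)\epsilon$.

## 6 Conclusions

The convergence theorem of [6] follows from one observation: the three possible positions of $(G_i(x^k),H_i(x^k))$ relative to $(t_k,t_k)$ lead to the three branches of M-stationarity. When $\epsilon_k=o(t_k+\bar t_k)$, this gives Fritz John conditions at every limit, and M-stationarity under MPCC-MFCQ. The same branches indicate where to place the slack variables in the existence result. How to compute strong epsilon-stationary points is a separate question, which is not addressed here.
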